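# WHEN IS STOCHASTIC ENUMERATION OPTIMAL FOR COUNTING TREES?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Stochastic Enumeration (SE) method estimates the total cost of a tree from a sample of $B$ nodes per level. Vaisman and Kroese related its accuracy to the variation of the subtree costs within each level. We ask whether SE makes the best possible use of a bound on this variation. Consider trees of height at most $h$ in which the subtree costs of every level have squared coefficient of variation at most $\kappa-1$. Suppose that $\kappa\ge16$, $\varepsilon\le1/8$ and $h\ge2^{12}\log^3(h\kappa/\varepsilon)$. We prove that the worst-case number of node queries needed for relative error $\varepsilon$ is
$$\frac{h^2\kappa\,\min\{h,\kappa\}}{\varepsilon^2},$$
up to powers of $\log(h\kappa/\varepsilon)$. The lower bound holds for every randomized algorithm, already for counting the nodes of binary trees. Up to such logarithmic factors, SE needs the budget $h^2\kappa/\varepsilon^2$ and is optimal when $\kappa\ge h$. For $\kappa<h$ the optimum is attained by a variant in which several samples share a sampling rate set by a median.

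**Key words.** Randomized algorithms, backtrack trees, sequential Monte Carlo, query complexity.

**AMS subject classifications.** 68W20, 68Q17, 65C05.

## 1. Introduction

Many counting problems amount to summing a cost over the nodes of a tree that is too large to traverse. Knuth [8] obtained an unbiased estimator of this sum from one random path. Purdom [9] and Chen [3] reduced its variance by partial backtracking and by stratification. No such method is efficient on all trees, because the worst case requires a number of queries exponential in the height; see Stockmeyer [12]. A guarantee must therefore involve some measure of how unbalanced the tree is.

The Stochastic Enumeration (SE) method of Rubinstein [11] descends the tree level by level, keeping a uniform sample of at most $B$ successors of its current nodes. Vaisman and Kroese [13] formulated it for general costs and analysed it on branching process trees. Jensen [6] added importance sampling, and Rote [10] placed it in a larger family of estimators on acyclic graphs.

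For general trees, the analysis in [13, Section 3.1] uses one number per level: the squared coefficient of variation of the cost below $B$ nodes drawn uniformly from that level. Let $\kappa-1$ bound these numbers for $B=1$. We call $\kappa$ the *imbalance*. Our question is how much work an estimate requires when only the height $h$ and the imbalance $\kappa$ are known, and whether any algorithm can do better than SE.

One might expect $h^2\kappa/\varepsilon^2$ queries for relative error $\varepsilon$, since each of the $h$ levels should add about $\kappa/B$ to the relative variance. The bound stated in [13, Lemma 3.7] would imply this. That bound does not hold in general (Example 2.1), and no other algorithm meets the expectation either. In the parameter range given in the abstract, and up to logarithmic factors, we prove the following.

- The query complexity is $h^2\kappa\min\{h,\kappa\}/\varepsilon^2$ (Theorem 2.3).
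- SE needs the budget $h^2\kappa/\varepsilon^2$. When $\kappa\ge h$, no algorithm improves on it in the worst case, even with backtracking and unlimited memory (Corollary 4.7).
- If the level sizes are supplied within a factor of four, the complexity falls to $h^2\kappa/\varepsilon^2$. Thus $\min\{h,\kappa\}$ is the price of not knowing them (Corollary 4.8).

The closest earlier work concerns particle methods. Aldous and Vazirani [1] showed that "go with the winners" finds a deepest leaf in time polynomial in the depth and a related imbalance parameter. Golowich et al. [4] proved that sequential Monte Carlo with $B$ particles has sampling error $O(h\sqrt{\kappa/B})$, under a $\chi^2$ condition corresponding to ours and a bounded one-step coverage ratio. Our bound for SE (Theorem 3.2) is the counting analogue of theirs. Their lower bounds, of order $\sqrt h$ and $\log h/\log\log h$ particles, apply to particle methods and hold under stronger accuracy assumptions. Block and Shetty [2] give tight bounds for the one-step estimation problem. Our main contributions are the lower bound against arbitrary algorithms and the algorithm that matches it for $\kappa<h$.

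Section 2 states the algorithms and the main theorem, and Section 3 proves the upper bounds. Section 4 constructs the random trees that give the lower bound. Section 5 lists what remains open.

## 2. Estimating the cost of a tree of bounded imbalance

Let $T$ be a finite ordered tree with node set $\mathcal V$, root $v_0$ and height at most $h$. Each node has a cost $c(v)\ge0$. Write $T_v$ for the subtree rooted at $v$, and put $z(v)=\mathrm{Cost}(T_v)=\sum_{u\in T_v}c(u)$. We assume that $Z=\mathrm{Cost}(T)>0$.

For a set of nodes $X$, let $S(X)$ be its set of successors, and let $f(X)=\sum_{v\in X}f(v)$ for any function $f$. Logarithms are to base 2. The following is [13, Algorithm 2.2], written in terms of the weight $w_m$ of a sampled node.

---

**Algorithm 2.1: Stochastic Enumeration**

**Input:** A tree of height at most $h$ and an integer budget $B\ge1$.
**Output:** An estimator $C_{\rm SE}$ of $Z$.

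1. **(Initialization):** Set $X_0=\{v_0\}$, $w_0=1$ and $m=1$.
2. **(Expand):** Set $S_m=S(X_{m-1})$.
3. **(Sample):** Draw a uniform subset $X_m\subseteq S_m$ of size $\min\{B,|S_m|\}$. Set $w_m=w_{m-1}\max\{1,|S_m|/B\}$.
4. **(Continue or stop):** If $m<h$, increase $m$ and go to Step 2. Otherwise return $C_{\rm SE}=\sum_{i=0}^h w_i\,c(X_i)$.

---

**DEFINITION 2.1** (Imbalance). *Let $L_m$ be the set of nodes at level $m$, and put*
$$N_m=|L_m|,\qquad Z_m=\sum_{v\in L_m}z(v),\qquad U_m=\sum_{v\in L_m}z(v)^2,\qquad \kappa_m=\frac{N_mU_m}{Z_m^2},$$
*with $\kappa_m=1$ if $Z_m=0$. Let $\mathcal F(h,\kappa)$ be the family of trees of height at most $h$ with $\kappa_m\le\kappa$ for all $m$.*

The parameter $\gamma^{(m)}$ of [13] is, up to the numbering of levels, the squared coefficient of variation of $z(W)/|W|$ for a uniform subset $W\subseteq L_m$ of size $\min\{B,N_m\}$. By Lemma A.1,
$$\gamma^{(m)}=\frac{N_m-B}{B(N_m-1)}\,(\kappa_m-1)\le\frac{\kappa_m}{B}\qquad\text{if }N_m>B,\tag{2.1}$$
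and $\gamma^{(m)}=0$ otherwise.

**EXAMPLE 2.1** (Levels do not contribute independently). In our notation, the bound of [13, Lemma 3.7] reads
$$\mathrm{Var}(C_{\rm SE})\le\Big(\prod_m\big(1+\gamma^{(m)}\big)-1\Big)Z^2.\tag{2.2}$$
Take $B=1$ and a root with two successors. Give the first three leaves of costs $2,0,0$, and the second two leaves of costs $1,1$. All other costs are zero.

Then $Z=4$, $\gamma^{(0)}=\gamma^{(1)}=0$ and $\gamma^{(2)}=7/8$, so the right side of (2.2) is $14$. The estimator equals $12,0,4$ with probabilities $1/6,1/3,1/2$, and its variance is $16$. The cause is that the sample is thinned more heavily in the branch where thinning does more harm.

**DEFINITION 2.2** (Query complexity). *An algorithm may query the root or any successor of a node already queried. A query returns the cost of the node and its number of successors. Let $q(h,\kappa,\varepsilon)$ be the least $Q$ for which some randomized algorithm, given $h,\kappa,\varepsilon$, has the following property. On every $T\in\mathcal F(h,\kappa)$ it makes at most $Q$ queries, and its output $C$ satisfies $\mathbb P(|C-Z|\le\varepsilon Z)\ge3/4$.*

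**THEOREM 2.3** (Query complexity under bounded imbalance). *There are absolute constants $C_1,C_2>0$ with the following properties.*

1. *For all $h\ge2$, $\kappa\ge1$ and $0<\varepsilon<1$,*
$$q(h,\kappa,\varepsilon)\le C_1\,\frac{h^2\kappa}{\varepsilon^2}\,\min\{h,\ \kappa\log h\}.$$
2. *Put $\Lambda=\log(h\kappa/\varepsilon)$, and suppose that*
$$\kappa\ge16,\qquad 0<\varepsilon\le1/8,\qquad h\ge2^{12}\Lambda^3.\tag{2.3}$$
*Then*
$$q(h,\kappa,\varepsilon)\ge C_2\,\frac{h^2\kappa}{\varepsilon^2\Lambda^4}\,\min\{h/\Lambda^3,\ \kappa\}.$$
*This holds even if every node has cost 1 and at most two successors.*

When $\kappa$ and $1/\varepsilon$ are polynomial in $h$, we have $\Lambda=O(\log h)$, and the last condition of (2.3) holds for all large $h$.

The term $h$ in the upper bound comes from SE, and the term $\kappa\log h$ from the next algorithm. It maintains $R$ samples, called *teams*, and lets an unusually prolific team exceed the budget. Pruning against a running estimate of the level size is familiar from Grassberger [5], and amplification by medians from Jerrum, Valiant and Vazirani [7]. Here the median also acts during the run, so the teams are dependent.

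---

**Algorithm 2.2: Median Stochastic Enumeration**

**Input:** A tree of height at most $h$, a budget $B$, an odd integer $R$ and a query limit $Q$.
**Output:** An estimator of $Z$.

1. **(Initialization):** Query the root. Set $w_0=1$ and $m=1$. For $r=1,\dots,R$, set $X_0^r=\{v_0\}$ and $C^r=c(v_0)$.
2. **(Expand):** Set $S_m^r=S(X_{m-1}^r)$ for every $r$.
3. **(Common weight):** Let $\nu_m$ be the median of the numbers $w_{m-1}|S_m^r|$. Set $w_m=\max\{w_{m-1},\nu_m/B\}$.
4. **(Sample):** Form $X_m^r$ by keeping each node of $S_m^r$ with probability $w_{m-1}/w_m$, independently over nodes and teams.
5. **(Update):** If querying these nodes would take the total above $Q$, go to Step 6. Otherwise query them and add $w_mc(X_m^r)$ to $C^r$ for every $r$. If $m<h$, increase $m$ and go to Step 2.
6. **(Stop):** Return the median of $C^1,\dots,C^R$.

---

## 3. Analysis

Call a sequence $(X_m,w_m)$, adapted to a filtration $(\mathcal G_m)$, a *thinning scheme* if it has these properties:

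- $X_0=\{v_0\}$ and $w_0=1$;
- $w_m$ is $\mathcal G_{m-1}$-measurable;
- $X_m\subseteq S_m:=S(X_{m-1})$, and $\mathbb P(v\in X_m\mid\mathcal G_{m-1})=w_{m-1}/w_m$ for $v\in S_m$.

SE is a thinning scheme. So is each team of Algorithm 2.2 when the query limit is ignored. For $f:\mathcal V\to[0,\infty)$, put $z_f(v)=\sum_{u\in T_v}f(u)$ and
$$M_m(f)=\sum_{i<m}w_if(X_i)+w_mz_f(X_m).$$

**LEMMA 3.1** (Martingales). *In a thinning scheme, $M_m(f)$ is a nonnegative martingale from $M_0(f)=f(\mathcal V)$ to $M_h(f)=\sum_iw_if(X_i)$. Its increments are*
$$M_m(f)-M_{m-1}(f)=w_mz_f(X_m)-w_{m-1}z_f(S_m).\tag{3.1}$$
*If $f$ vanishes on levels $0,\dots,m-1$, then $M_{m-1}(f)=w_{m-1}z_f(S_m)$.*

*Proof.* Since $z_f(X_{m-1})=f(X_{m-1})+z_f(S_m)$, we have
$$M_{m-1}(f)=\sum_{i<m}w_if(X_i)+w_{m-1}z_f(S_m).$$
This gives (3.1) and the last assertion. The increment (3.1) has conditional mean zero. Finally, $z_f=f$ on level $h$. □

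The next theorem replaces (2.2). It bounds the mean absolute error, and the levels contribute through $\sqrt{\gamma^{(m)}}$.

**THEOREM 3.2** (Mean error of SE). *For every tree and every budget,*
$$\mathbb E|C_{\rm SE}-Z|\le\sum_{m=1}^h\sqrt{\gamma^{(m)}}\,Z_m.$$

*Proof.* Let $\Delta_m$ be the increment (3.1) for $f=c$, so that $C_{\rm SE}-Z=\sum_m\Delta_m$. We have $\Delta_m=0$ whenever $|S_m|\le B$, so suppose that $N_m>B$. Put
$$\varphi=\frac{N_m-B}{B(N_m-1)},\qquad a=\frac{Z_m}{N_m}.$$
Since $|S_m|\le N_m$, Lemma A.1 gives
$$\mathbb E(\Delta_m^2\mid\mathcal G_{m-1})\le\varphi\cdot\big(w_{m-1}|S_m|\big)\cdot\Big(w_{m-1}\sum_{v\in S_m}(z(v)-a)^2\Big).$$
By Lemma 3.1, the two random factors have expectations $N_m$ and $U_m-Z_m^2/N_m$. Take square roots before taking expectations. The Jensen and Cauchy–Schwarz inequalities, with (2.1), give
$$\mathbb E|\Delta_m|\le\sqrt{\varphi\,(N_mU_m-Z_m^2)}=\sqrt{\gamma^{(m)}}\,Z_m.$$
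Summing over $m$ proves the theorem. □

**COROLLARY 3.3** (Sufficient budget). *On $\mathcal F(h,\kappa)$, SE with $B=\lceil16h^2\kappa/\varepsilon^2\rceil$ has relative error at most $\varepsilon$ with probability at least $3/4$. It makes at most $1+hB$ queries.*

*Proof.* By (2.1) and Theorem 3.2, the mean error is at most $hZ\sqrt{\kappa/B}\le\varepsilon Z/4$. Apply Markov's inequality. □

### 3.1. Upper bound for the median algorithm

**THEOREM 3.4** (Accuracy of Median SE). *Let $T\in\mathcal F(h,\kappa)$ and $0<\varepsilon<1$. Let $R$ be the least odd integer with $2^R\ge8(3h+2)$, and set*
$$B=2^{20}h\kappa/\varepsilon^2,\qquad Q=1+2^{13}\kappa BhR.$$
*Then Algorithm 2.2 has relative error at most $\varepsilon$ with probability at least $3/4$.*

We analyse an auxiliary process that has no query limit and uses $\min\{\nu_m,256N_m\}$ in place of $\nu_m$ when it sets $w_m$. In this process
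$$0\le w_m-w_{m-1}\le\delta_m:=256N_m/B.\tag{3.2}$$
Let $\mathcal G_m$ be the joint history of all teams through level $m$. Given $\mathcal G_{m-1}$, the sets $X_m^1,\dots,X_m^R$ are independent. The first lemma shows that this is enough independence for a median to work.

**LEMMA 3.5** (Few teams deviate). *Let $Y^1,\dots,Y^R$ be nonnegative supermartingales with the same constant initial value $y$. Suppose that for every $i$ the variables $Y_i^1,\dots,Y_i^R$ are independent given $\mathcal G_{i-1}$. Then for each $m$,*
$$\mathbb P\big(Y_m^r>256y\text{ for at least }R/4\text{ indices }r\big)\le2^{-R}.$$

*Proof.* The case $y=0$ is trivial. For a set $I$ of $\lceil R/4\rceil$ indices, conditional independence makes $\prod_{r\in I}Y^r$ a supermartingale. By Markov's inequality, all its factors exceed $256y$ at time $m$ with probability at most $256^{-|I|}\le4^{-R}$. There are at most $2^R$ such sets. □

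**LEMMA 3.6** (Few teams are inaccurate). *Fix $m$ and a function $f$ with $0\le f\le c$. With probability at least $1-2^{-R}$, fewer than $R/4$ teams have $|M_m(f)-f(\mathcal V)|>\varepsilon Z/4$.*

*Proof.* Put $g_\ell=z^2\mathbf 1_{L_\ell}$. For each team define
$$Y_i=\big(M_i(f)-f(\mathcal V)\big)^2+\sum_{\ell=i+1}^h\delta_\ell\,M_i(g_\ell).$$
Nodes are kept independently and $z_f\le z$. Hence (3.2) and Lemma 3.1 give
$$\mathrm{Var}\big(M_i(f)\mid\mathcal G_{i-1}\big)=(w_i-w_{i-1})\,w_{i-1}\sum_{v\in S_i}z_f(v)^2\le\delta_iM_{i-1}(g_i).$$
Each $M(g_\ell)$ is a martingale, so $\mathbb E(Y_i\mid\mathcal G_{i-1})\le Y_{i-1}$. Moreover,
$$256\,Y_0=\frac{2^{16}}{B}\sum_{\ell=1}^hN_\ell U_\ell\le\frac{2^{16}h\kappa Z^2}{B}=(\varepsilon Z/4)^2.$$
Apply Lemma 3.5. □

*Proof of Theorem 3.4.* The sequence $Z_m$ is nonincreasing. Let $m^*$ be the last level with $Z_m\ge\varepsilon Z/2$. Submit each team to the following $3h+2$ tests, where $1\le m\le h$:

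- (a) $w_{m-1}|S_m|\le256N_m$;
- (b) $w_{m-1}\sum_{v\in S_m}z(v)^2\le256U_m$;
- (c) $w_{m-1}z(S_m)\ge Z_m-\varepsilon Z/4$;
- (d) $\sum_{i\le h}w_ic(X_i)\le Z+\varepsilon Z/4$;
- (e) $\sum_{i\le m^*}w_ic(X_i)\ge Z-3\varepsilon Z/4$.

For (a) and (b), apply Lemma 3.5 to $M(\mathbf 1_{L_m})$ and $M(g_m)$ at time $m-1$. For (c), apply Lemma 3.6 at time $m-1$ to the restriction of $c$ to levels $\ge m$. For (d) and (e), apply it at time $h$ to $c$ and to the restriction of $c$ to levels $\le m^*$. The latter has total $Z-Z_{m^*+1}>Z-\varepsilon Z/2$.

It follows that, with probability at least $7/8$, every test is failed by fewer than $R/4$ teams. Assume this event. By (a), $\nu_m\le256N_m$ for all $m$. The auxiliary process therefore agrees with Algorithm 2.2 until the latter stops.

Let $1\le m\le m^*$. More than half of the teams pass both (b) and (c). For each of these, the Cauchy–Schwarz inequality gives
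$$w_{m-1}|S_m|\ge\frac{\big(w_{m-1}z(S_m)\big)^2}{w_{m-1}\sum_{v\in S_m}z(v)^2}\ge\frac{(Z_m/2)^2}{256U_m}\ge\frac{N_m}{2^{10}\kappa}.$$
Thus $w_m\ge\nu_m/B\ge N_m/(2^{10}\kappa B)$. The number of queries on levels $1,\dots,m^*$ is consequently at most $2^{10}\kappa B\,\Xi$, where
$$\Xi=\sum_{r=1}^R\sum_{m=1}^{m^*}\frac{w_m|X_m^r|}{N_m}.$$
By Lemma 3.1, the unconditional mean of $\Xi$ is at most $hR$. So $\mathbb P(\Xi>8hR)\le1/8$.

With probability at least $3/4$, then, the conclusions about the tests hold and the algorithm completes level $m^*$ within its query limit. Wherever it stops afterwards, each $C^r$ lies between the sums in (e) and (d). More than half of the teams pass both of these tests, so the median is within $\varepsilon Z$ of $Z$. □

Corollary 3.3 and Theorem 3.4 prove part 1 of Theorem 2.3.

## 4. Hard random trees

We hide a fraction of order $\varepsilon$ of the nodes behind a sequence of stages. The hidden nodes are divided into $n$ classes, where $n$ is close to $h$. Each class is so light that the imbalance bound lets us conceal its continuation among $P\approx n^2\kappa/\varepsilon^2$ dead ends.

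In every stage a class has $k+1$ places that might contain its continuation. Of these, $k$ are decoys shared with other classes. An algorithm could recognize the decoys by comparing many classes, but the preceding stage has let too few of them through. This allows $k$ to double from one stage to the next, until it is about $\min\{h,\kappa\}$.

Assume (2.3) throughout this section. Choose the following powers of two:

- $\eta$, with $4\varepsilon\le\eta<8\varepsilon$, so that $\eta\le1/2$;
- $n$, the largest with $n\le h/(32\Lambda^2)$;
- $G$, the largest with $G\le\kappa n/(32\eta^2)$;
- $K$, any with $1\le K\le\min\{\kappa/8,\ n/(64\Lambda)\}$.

Such a $K$ exists because $n\ge h/(64\Lambda^2)\ge64\Lambda$. Put
$$P=nG,\qquad g=\log G,\qquad p=\log P,\qquad b=1+p+g,\qquad J=1+\log n.$$
Then
$$P\ge\frac{\kappa n^2}{2^{12}\varepsilon^2}\ge\frac{h^2\kappa}{2^{24}\varepsilon^2\Lambda^4},\qquad g\ge1,\qquad b\le4\Lambda,\qquad J+1\le\Lambda.\tag{4.1}$$

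A *block* is a range of $b$ consecutive levels, and a *stage* consists of $2n$ consecutive blocks. The stages are numbered $0,\dots,J$. Stage $j$ has the parameter $k_j=\min\{2^j,K\}$.

**DEFINITION 4.1** (Random data of a stage). *In a stage with parameter $k$, divide the blocks into $n/k$ fixed groups of $2k$ blocks each.*

1. *Choose an injection $\beta$ from the classes $\{1,\dots,n\}$ to the blocks, uniformly among those that send exactly $k$ classes into each group. Call $\beta(x)$ the true block of class $x$. The blocks outside the image of $\beta$ are decoys.*
2. *The candidate set $A(x)$ consists of $\beta(x)$ and the $k$ decoys in its group.*
3. *Each class $x$ receives an independent uniform key $a(x)\in\{1,\dots,P\}$.*

*The data of different stages are independent.*

A *stem* is the tree of height $b$ in which the nodes at depths $1,\dots,g$ have two successors and all other nodes at depths less than $b$ have one. It has $2^{\min\{i-1,g\}}$ nodes at depth $i\ge1$, and so $G$ bottom nodes. A *bush* is a complete binary tree of height $p$, with $P$ bottom nodes.

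**DEFINITION 4.2** (The trees $T^\circ$, $T_0$ and $T_1$). *Start with a complete binary tree of height $1+\log n$. Its $n$ left bottom nodes are called plain. Its $n$ right bottom nodes are trunk nodes, one for each class. Grow the tree through each block by the following rules.*

1. *Every plain node, trunk node or carrier at the top of the block is the root of a stem. The bottom nodes of the stem inherit its type and class.*
2. *If the block belongs to $A(x)$, every trunk node of class $x$ at its top also has a second successor, which is the root of a bush.*
3. *The bottom nodes of these bushes are leaves, with one exception. In block $\beta(x)$, bottom node number $a(x)$ of each bush is the root of a complete binary tree of height $g$. The bottom nodes of that tree are carriers of class $x$.*

*At the end of a stage the trunk nodes become leaves, and the carriers become the trunk nodes of the next stage, if there is one. The result after stage $J$ is the skeleton $T^\circ$, of height $h^\circ$.*

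*Put $H=2h^\circ+2+\log(1/\eta)$. Form $T_0$ by making every plain node on level $h^\circ$ the root of a complete binary tree of height $H$. Form $T_1$ from $T_0$ by making every carrier on level $h^\circ$ the root of a complete binary tree of height $2h^\circ+2$. All costs in $T_0$ and $T_1$ equal 1.*

**THEOREM 4.3** (Lower bounds). *Assume (2.3). Suppose that an algorithm has relative error at most $\varepsilon$, with probability at least $3/4$, on every binary tree with unit costs in $\mathcal F(h,\kappa)$. Then in the worst case*

1. *it makes more than $KP/32$ queries in total;*
2. *it makes more than $P/2$ queries on some single level.*

The proof has three steps.

- Lemma 4.4 shows that $T_0$ and $T_1$ are admissible and that their sizes are well separated.
- Lemma 4.5 limits the progress an algorithm can make in one stage.
- Lemma 4.6 combines the stages.

**LEMMA 4.4** (Height, size and imbalance). *For every choice of the data, $T_0$ and $T_1$ belong to $\mathcal F(h,\kappa)$, and $|T_1|>(1+3\varepsilon)|T_0|$.*

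*Proof. Height.* By (4.1), $h^\circ=1+\log n+2n(J+1)b\le9n\Lambda^2$. Both trees have height
$$3h^\circ+2+\log(1/\eta)\le32n\Lambda^2\le h.$$

*Size.* Suppose that $y_0$ plain nodes lie at the top of a block. By induction, each class has $y_0/n$ trunk nodes there. It also has $y_0/n$ carriers if its true block in this stage has been passed, and none otherwise. In particular, level $h^\circ$ contains equally many plain nodes and carriers, say $y^*$ of each.

Put $s=|T^\circ|<2^{h^\circ+1}$. Then
$$|T_0|\le s+y^*2^{H+1}\le\tfrac98\,y^*2^{H+1},$$
$$|T_1|-|T_0|=y^*(\eta2^{H+1}-2)\ge\tfrac78\,\eta\,y^*2^{H+1}.$$
The relative difference is at least $7\eta/9>3\varepsilon$.

*Imbalance of the skeleton.* Fix $0\le\theta\le\eta$. Give the plain nodes on level $h^\circ$ the cost $1/y^*$, the carriers on that level the cost $\theta/y^*$, and all other nodes of $T^\circ$ the cost zero. Write $z^\circ$ and $\kappa_m^\circ$ for the resulting subtree costs and imbalances. On every level, $z^\circ$ sums to $1+\theta$. In the initial complete tree, $\kappa^\circ_m\le2$.

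Consider depth $i\in\{1,\dots,b\}$ of a block, and put $y=y_02^{\min\{i-1,g\}}$. The nodes on this level are as follows.

- Plain stems contribute $y$ nodes, and trunk stems contribute $y$ nodes.
- Carrier stems and the trees strictly below the bushes contribute at most $y/n$ nodes per class.
- Each class with bushes in the block contributes $(y_0/n)2^{i-1}$ bush nodes if $i\le p+1$, and none otherwise. This number is at most $y$, because $P/n=G$.

Exactly one class has bushes in a true block, and at most $K$ classes have bushes in a decoy. The level therefore has at most $4y$ nodes in a true block, and at most $(K+3)y$ in a decoy.

Each node of a plain stem has $z^\circ=1/y$. Each class has total cost $\theta/n$. Outside its true block, this cost is spread evenly over $y/n$ nodes of the level. Inside its true block, it is spread evenly over at least $y_0/n\ge y/(nG)$ nodes. Hence
$$\sum_{v\in L_m}z^\circ(v)^2\le\frac{1+\theta^2}{y}+\frac{\theta^2G}{ny}\,\mathbf 1\{\text{the block is a true block}\}.$$
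Multiplying by the level size and dividing by $(1+\theta)^2$ gives
$$\kappa_m^\circ\le\max\{K+3,\ 4+4\eta^2G/n\}\le4+\kappa/8.$$

*Imbalance with unit costs.* Let $F=2^{H+1}-1$, so that $F\ge s^2$. Take $\theta=0$ for $T_0$, and $\theta=(\eta2^{H+1}-1)/F$ for $T_1$. On a level of the skeleton, the subtree sizes have the form $z=Fy^*z^\circ+e$, where $e\ge0$ and $e(L_m)\le s$. The triangle inequality in $\ell^2$ gives
$$\sqrt{\kappa_m}\le\sqrt{\kappa_m^\circ}+\frac{s^{3/2}}{F}\le\sqrt{\kappa_m^\circ}+1.$$
Thus $\kappa_m\le2\kappa_m^\circ+2\le10+\kappa/4\le\kappa$.

On a level below the skeleton, the subtree sizes are either all equal or take two values equally often. There $\kappa_m\le2$. □

The exploration of one stage can be described as a game. A player may *open* a class $x$ and learn $A(x)$. The player may also *probe* an opened class with a pair from $A(x)\times\{1,\dots,P\}$, and learn whether that pair equals $(\beta(x),a(x))$. If it does, the class is *solved*.

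**LEMMA 4.5** (One stage). *In a stage with parameter $k$, let an adaptive player open at most $t$ classes and make a random number $\pi$ of probes. The number $u$ of solved classes satisfies*
$$\mathbb Eu\le\frac{4\,\mathbb E\pi}{kP}+\frac{2t^2(k-1)}{n}.$$

*Proof.* Fix the player's random choices. If $k\ge2$ and $t>n/2$, the second term exceeds $t$ and there is nothing to prove. So assume that $k=1$ or $t\le n/2$.

Call an opening a *collision* if its class lies in the group of a previously opened class. There are no collisions when $k=1$. Permuting the unopened classes preserves both the law of the data and all answers received. At the $i$th opening, at most $(i-1)(k-1)$ of the $n-i+1$ unopened classes lie in groups already met. The conditional probability of a collision is therefore at most $2(i-1)(k-1)/n$, and the expected number of collisions is at most $t^2(k-1)/n$.

The number of opened classes that share a group with another opened class is at most twice the number of collisions. These classes account for the second term.

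At most $2\pi/(kP)$ classes receive $kP/2$ or more probes. Any solved class not yet counted is solved by a probe made while it is unsolved, is the only opened class of its group, and has received fewer than $kP/2$ probes.

Consider such a probe of a class $x$. Moving $\beta(x)$ to another member of $A(x)$, and making the old true block a decoy, gives equally likely data. This changes neither $A(x)$ nor any answer about another opened class. The same is true of changing $a(x)$. Given the history, $(\beta(x),a(x))$ is therefore uniform on the pairs not yet tried.

At least $kP/2$ pairs remain, so the probe succeeds with conditional probability at most $2/(kP)$. Such probes solve at most $2\,\mathbb E\pi/(kP)$ classes in expectation. Adding the three contributions proves the lemma. □

A run of an algorithm on $T_0$ plays this game in every stage. It opens class $x$ when it first queries a trunk node of class $x$ in that stage. A query to a bottom node of a bush is a probe. The results of these moves determine the answers to all queries. For $j\ge1$, a class can be opened in stage $j$ only after it has been solved in stage $j-1$.

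**LEMMA 4.6** (All stages). *Suppose that an algorithm run on $T_0$ always makes at most $KP/32$ queries, or always makes at most $P/2$ queries per level. Then it solves some class in stage $J$ with probability at most $1/4$.*

*Proof. Total queries.* Let $u_j$ and $\pi_j$ be the numbers of solved classes and of probes in stage $j$. Put $\ell=\log K\le J$ and $t_j=K/2^j$ for $0\le j\le\ell$. Then $t_jk_j=K$ and $t_\ell=1$.

If $u_J\ge1$, then $u_\ell\ge t_\ell$. Hence one of the following events occurs:
$$E_0=\{u_0\ge t_0\},\qquad E_j=\{u_{j-1}<t_{j-1},\ u_j\ge t_j\}\quad(1\le j\le\ell).$$
Regard the algorithm as a player in stage $j$, with the data of the other stages among its random choices. Since $k_0=1$, Lemma 4.5 and Markov's inequality give $\mathbb P(E_0)\le4\,\mathbb E\pi_0/(KP)$.

For $j\ge1$, stop the player if it tries to open more than $t_{j-1}=2t_j$ classes. On $E_j$ it is never stopped, so
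$$\mathbb P(E_j)\le\frac1{t_j}\left(\frac{4\,\mathbb E\pi_j}{k_jP}+\frac{8t_j^2k_j}{n}\right)=\frac{4\,\mathbb E\pi_j}{KP}+\frac{8K}{n}.$$
Now $\sum_j\pi_j\le KP/32$ and $8K\ell/n\le1/8$. The probabilities of these events sum to at most $1/4$.

*Queries per level.* Fix a class $x$. Condition on the algorithm's random choices and on all data except the $J+1$ keys of $x$. When $x$ is opened in a stage, its key for that stage is still uniform. All probes in its true block are queries on one level, so at most $P/2$ of the $P$ keys are tried.

Given that $x$ is opened in a stage, it is therefore solved there with probability at most $1/2$. A union bound over the classes gives $n2^{-(J+1)}=1/4$. □

*Proof of Theorem 4.3.* Suppose that one of the assertions fails. Run the algorithm on $T_0$ and on $T_1$, with the same data and the same random choices. The runs coincide unless a carrier on level $h^\circ$ is queried, which requires solving a class in stage $J$. By Lemma 4.6, they coincide with probability at least $3/4$.

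Since $(1+\varepsilon)/(1-\varepsilon)<1+3\varepsilon$, Lemma 4.4 shows that no single output is accurate for both trees. The two success probabilities, averaged over the data, thus sum to at most $5/4$. But both trees are admissible by Lemma 4.4, so the sum is at least $3/2$. This is a contradiction. □

The largest permitted $K$ is at least $\min\{\kappa/16,\ h/(2^{13}\Lambda^3)\}$. Together with (4.1) and Theorem 4.3, this proves part 2 of Theorem 2.3.

### 4.1. Consequences for SE

As in the experiments of [13], we measure the effort of $R$ runs with budget $B$ by the product $BR$.

**COROLLARY 4.7** (Necessary budget and optimality). *Assume (2.3). Suppose that $R$ runs of SE with budget $B$, combined in any way, have relative error at most $\varepsilon$ with probability at least $3/4$ throughout $\mathcal F(h,\kappa)$. Then*
$$BR\ge\frac{h^2\kappa}{2^{25}\varepsilon^2\Lambda^4}.$$
*If $\kappa\ge h$, the single run of Corollary 3.3 makes at most $O(\Lambda^7)\,q(h,\kappa,\varepsilon)$ queries.*

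*Proof.* The runs make at most $BR$ queries per level, so Theorem 4.3 and (4.1) give the first assertion. The second follows from Corollary 3.3 and part 2 of Theorem 2.3. □

In particular, no constant factor repairs (2.2), since that bound would make a budget of order $h\kappa/\varepsilon^2$ sufficient. The random-tree results of [13, Section 4] do not use (2.2).

**COROLLARY 4.8** (Known level sizes). *Assume (2.3), and suppose that the algorithm is also given numbers $\widetilde N_m\in[N_m/4,N_m]$ for $1\le m\le h$. Then $O(h^2\kappa/\varepsilon^2)$ queries suffice, and $\Omega\big(h^2\kappa/(\varepsilon^2\Lambda^4)\big)$ are necessary.*

*Proof.* Put $B=8h\kappa/\varepsilon^2$. Run one team with independent thinning and the deterministic weights $w_m=\max\{w_{m-1},\widetilde N_m/B\}$. The estimator is unbiased. By the variance calculation in Lemma 3.6, its variance is
$$\sum_{m=1}^h(w_m-w_{m-1})U_m\le\frac{h\kappa Z^2}{B}=\frac{\varepsilon^2Z^2}{8}.$$
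The expected number of queries below the root is $\sum_mN_m/w_m\le4hB$. Abort if this number would exceed $32hB$. By the inequalities of Chebyshev and Markov, the failure probability is at most $1/4$.

For the lower bound take $K=1$, and let $\widetilde N_m$ count the level-$m$ nodes in the left subtree of the root. The counts in Lemma 4.4 show that $\widetilde N_m\le N_m\le4\widetilde N_m$. These numbers are the same for $T_0$ and $T_1$ and for all choices of the data. The proof of Theorem 4.3 therefore applies unchanged. □

## 5. Concluding remarks

Under (2.3) and up to logarithmic factors, the work needed to count a tree of bounded imbalance has two regimes. It is $h^2\kappa^2/\varepsilon^2$ for $\kappa\le h$, where Median SE attains it. It is $h^3\kappa/\varepsilon^2$ for $\kappa\ge h$, where the original SE attains it.

These are worst-case statements. We have not optimized the constants or tested Algorithm 2.2 numerically. The exact logarithmic factors remain open, as does the range $1<\kappa<16$, where the answer should depend on $\kappa-1$. Algorithm 2.2 also gives up unbiasedness, and it would be useful to have an unbiased estimator with the same guarantee.

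## Appendix

**LEMMA A.1** (Sampling without replacement). *Let $x_1,\dots,x_s$ have mean $\bar x$, and let $I$ be a uniform subset of $\{1,\dots,s\}$ of size $B$, where $1\le B<s\le N$. Then $(s/B)\sum_{i\in I}x_i$ has mean $\sum_ix_i$. For every real $a$, its variance is*
$$\frac{s-B}{B(s-1)}\,s\sum_{i=1}^s(x_i-\bar x)^2\le\frac{N-B}{B(N-1)}\,s\sum_{i=1}^s(x_i-a)^2.$$

*Proof.* An index belongs to $I$ with probability $B/s$, and two distinct indices do so with probability $B(B-1)/(s(s-1))$. Expanding the first two moments gives the stated mean and variance. The inequality holds because $(s-B)/(s-1)$ is nondecreasing in $s$, and $\bar x$ minimizes the sum of squared deviations. □
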